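# The price of Marshall-type stability in multiple isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greatest convex minorant fixes the cumulative sum diagram of monotone data and is a contraction in the supremum norm. We ask what these two properties cost when there are $d\ge 2$ covariates. Call an estimator $L$-stable if it leaves isotonic data unchanged and its cumulative sums are an $L$-Lipschitz function of those of the data. For a cubic lattice with $n$ points, Gaussian errors and a smooth regression function with positive partial derivatives, we find the optimal exponent of convergence of $L$-stable estimators for every $L>1$. When $d=2$, the best rate is $n^{-1/3+1/(6J)}$ with $J=\lfloor (L+1)/2\rfloor$, up to an arbitrarily small power of $n$. When $d\ge3$, a polynomial rate is attainable if and only if $L\ge\binom{d}{\lfloor d/2\rfloor}-1$. Moreover, if the fitted values are required to be isotonic, then $L$ must grow at least like $(\log n/\log\log n)^{d-1}$.

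**Keywords:** Cumulative sum diagram, Greatest convex minorant, Lipschitz retraction, Marshall's lemma, Rate of convergence

## 1 Introduction

Much of the theory of univariate isotonic regression rests on the fact that the least squares estimator is the slope of the greatest convex minorant (GCM) of the cumulative sum diagram (see Robertson et al. (1988)). The GCM fixes convex diagrams and does not increase the supremum distance between two diagrams. These two facts give the inequality of Marshall (1970), which in turn underlies the theorem of Kiefer and Wolfowitz (1976). Yang and Barber (2019) extended the contraction property to other norms and derived confidence bands from it.

For several covariates, risk bounds for the least squares estimator were obtained by Chatterjee et al. (2018) and Han et al. (2019). Block estimators were studied by Deng and Zhang (2020) and Han and Zhang (2020), and they converge at the rate $n^{-1/(d+2)}$ where the partial derivatives are positive. None of these analyses uses a minorant. Bagchi and Dhar (2018) proposed a multivariate minorant, the $d$-GCM, and observed in the proof of their Lemma A.6 that it is again a contraction. They also identified its slope with the least squares estimator. That identification is not correct (Example 2.3), but the contraction property is. This suggests a question that does not seem to have been considered. *How accurate can an estimator be if it fixes isotonic data and acts on cumulative sum diagrams as a contraction, or more generally as an $L$-Lipschitz map?*

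We answer this question for the cubic lattice with Gaussian errors, at every $C^d$ regression function with positive partial derivatives. The optimal exponent is the value of a linear feasibility problem for signed measures (Theorem 2.6). The lower bound holds for $L\ge1$ and the matching upper bound for $L>1$. For $d=2$, up to an arbitrarily small power of $n$, the outcome is a staircase.

| Lipschitz constant | $1<L<3$ | $3\le L<5$ | $5\le L<7$ | $L\to\infty$ |
|---|---|---|---|---|
| Best rate | $n^{-1/6}$ | $n^{-1/4}$ | $n^{-5/18}$ | $n^{-1/3}$ |

For $d=3,4,5,6,\dots$, a polynomial rate first becomes possible at $L=2,5,9,19,\dots$ (Theorem 3.1). For $d\ge4$, with high probability, a contraction simply returns the raw observations away from the boundary (Proposition 3.2).

The closest framework in statistics is that of Chen et al. (2021). They construct contractions in the supremum norm that enforce monotonicity, convexity or quasi-convexity and fix the functions already having that shape. Theorem 3.3 shows that $d$-convexity admits no such operator, whatever fixed Lipschitz constant is allowed.

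Our proofs borrow three ideas. Linearizing a Lipschitz retraction by averaging goes back to Lindenstrauss (1964), and we average by Gaussian integration by parts (Stein (1981)). Our estimators are signed combinations of anisotropic smoothers, in the manner of Smolyak (1963). The obstruction is a relative of the fact that de la Vallée Poussin operators for hyperbolic crosses have norms of order $(\log N)^{d-1}$ (see Dũng et al. (2018)).

Section 2 defines stable estimators and establishes their optimal rate. Section 3 evaluates the exponent and gives the consequences for minorant constructions. Section 4 contains concluding remarks, and the longer technical arguments are in the Appendix.

## 2 Stable Estimators and Their Asymptotic Properties

Let $d\ge2$, $[N]=\{1,\dots,N\}$ and $n=N^d$. An *array* is a real function on $[N]^d$, and it is *isotonic* if it is non-decreasing in each coordinate. We observe

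$$Z_i=f(i/N)+\epsilon_i,\qquad i\in[N]^d, \tag{2.1}$$

where the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$. The function $f$ belongs to the class $\mathcal F$ of $C^d$ functions on $[0,1]^d$ whose first partial derivatives are strictly positive on the closed cube. We also write $f$ for the array $(f(i/N))$.

Norms $\|\cdot\|_p$ and inner products of arrays and matrices are entrywise and unnormalized. For vectors with non-negative entries, put $|\alpha|=\sum_k\alpha_k$ and $v(\ell)=\prod_k\ell_k$. Positive constants $c,C$ do not depend on $N$, which is taken large. An event is *negligible* if its probability is $O(N^{-m})$ for every $m$.

### 2.1 Geometry of the Cumulative Sum Diagram

Define $\mathsf Sz(x)=\sum_{i\le x}z_i$. Then $\mathsf S=s^{\otimes d}$ and $\mathsf S^{-1}=\nabla^{\otimes d}$, where $s$ is univariate summation and $\nabla u(x)=u(x)-u(x-1)$ with $u(0)=0$. The cumulative sum diagram of the data is $S_n=\mathsf SZ$. The cone of *$d$-convex* diagrams and the distance to it are

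$$\mathcal C=\{\mathsf Sg: g\text{ isotonic}\},\qquad \rho(S)=\inf_{G\in\mathcal C}\|S-G\|_\infty .$$

This is the class of Bagchi and Dhar (2018) on the lattice, normalized so that a diagram is the cumulative sum of its slopes, as in the proof of their Theorem 2.2. Every estimator can be written as $\hat f_T=\mathsf S^{-1}T(S_n)$ for a map $T$ from arrays to arrays.

**Definition 2.1.** *The map $T$, or the estimator $\hat f_T$, is $L$-stable if*

*(a) $T(G)=G$ for all $G\in\mathcal C$, and*

*(b) $\|T(S)-T(S')\|_\infty\le L\|S-S'\|_\infty$ for all $S,S'$.*

Each requirement is mild on its own. Least squares satisfies (a), and averaging over fixed rectangular blocks satisfies (b) with $L=1$. Together they give, for all $S$ and all $G\in\mathcal C$,

$$\|T(S)-G\|_\infty\le L\|S-G\|_\infty,\qquad \|T(S)-S\|_\infty\le (L+1)\rho(S). \tag{2.2}$$

The first inequality is Marshall's, with constant $L$. It also shows that the random variables below have moments growing at most polynomially in $N$. Negligible events therefore contribute $O(N^{-m})$ to their expectations, for every $m$, and we use this without further comment.

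**Lemma 2.2.** *Let $\mathcal K\supseteq\mathcal C$ be a class of arrays closed under subtraction of positive constants. Then $T_{\mathcal K}(S)=\sup\{G\in\mathcal K:G\le S\}$ is $1$-stable. In particular, the $d$-GCM $T_{\mathcal C}$ is $1$-stable.*

*Proof.* Lowering an isotonic $g$ by $t>0$ at $(1,\dots,1)$ keeps it isotonic and lowers $\mathsf Sg$ by $t$ everywhere. So $\mathcal C$ is such a class, and the supremum is over a non-empty set. Property (a) is clear. If $G\le S$, then $G-\|S-S'\|_\infty\le S'$, which gives (b). □

**Example 2.3.** Let $N=d=2$, list entries in the order $11,21,12,22$, and take $Z=(0,1,1,0)$. Then $S_n=(0,1,1,2)$. The isotonic arrays $(0,1,0,1)$ and $(0,0,1,1)$ have diagrams $(0,1,0,2)$ and $(0,0,1,2)$, whose maximum is $S_n$. Hence $T_{\mathcal C}(S_n)=S_n$, and the slope of the $d$-GCM is $Z$. This is not isotonic, and it differs from the least squares fit $(0,\frac23,\frac23,\frac23)$. Thus Lemma A.4 and Theorem 2.2 of Bagchi and Dhar (2018) do not hold as stated.

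By (2.2), a stable map can move the diagram only by a multiple of $\rho(S_n)$. The size of this distance is governed by

$$\theta=4/3\quad\text{if } d=2,\qquad \theta=2\quad\text{if } d\ge3 .$$

**Proposition 2.4.** *For $f\in\mathcal F$, we have $\mathbb E\rho(S_n)^2\le N^\theta(\log N)^C$, and the event $\{\rho(S_n)<2^{-d-1}N^{\theta/2}\}$ is negligible.*

The proof is given in Section A.2.

### 2.2 The Optimal Rate of Convergence

We measure accuracy by

$$\mathcal R_p(T)=\big(n^{-1}\mathbb E\|\hat f_T-f\|_p^p\big)^{1/p},\qquad p=1,2,$$

so that $\mathcal R_1\le\mathcal R_2$.

The idea of the main result is as follows. On a box with sides $N^{\alpha_1},\dots,N^{\alpha_d}$, the errors sum to about $N^{|\alpha|/2}$. A stable estimator must reproduce this sum if $|\alpha|>\theta$. An estimator with error $N^{-\beta/2}$ must suppress it if $|\alpha|<\beta$. Doing both for boxes of all shapes forces a large Lipschitz constant.

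To make this precise, call a finite signed Borel measure $\mu$ on $[0,1]^d$ *$\beta$-admissible* if

$$\mu([0,\alpha])=0\ \text{ whenever }|\alpha|<\beta,\qquad \mu([0,\alpha])=1\ \text{ whenever }|\alpha|\ge\theta .$$

Here $[0,\alpha]=\prod_k[0,\alpha_k]$. Writing $\|\mu\|$ for the total variation norm, define

$$\beta_d(L)=\sup\{\beta\ge0:\ \text{some $\beta$-admissible $\mu$ has }\|\mu\|\le L\}.$$

The unit mass at the origin is $0$-admissible, so $0\le\beta_d(L)\le\theta$ for $L\ge1$. The next result attaches an approximately admissible measure to each stable map.

**Proposition 2.5.** *Let $f\in\mathcal F$ and let $T$ be $L$-stable. There is a signed measure $\mu_N$ on $[0,1]^d$ with $\|\mu_N\|\le L$ such that $p_N(\alpha)=\mu_N([0,\alpha])$ satisfies*

$$|p_N(\alpha)-1|\le C\big(N^{-|\alpha|}\,\mathbb E\rho(S_n)^2\big)^{1/2}, \tag{2.3}$$

$$|p_N(\alpha)|\le CN^{|\alpha|/2}\,\mathcal R_1(T)\log N+o(1). \tag{2.4}$$

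*Proof.* By Rademacher's theorem, the Jacobian $DT(S_n)$ exists almost surely. Put $K=\mathbb E\,DT(S_n)$. Each row of $K$ has $\ell^1$ norm at most $L$.

Let $\omega_1$ be the uniform distribution on the integers in $[N/3,2N/3]$, and let $\omega=\omega_1^{\otimes d}$. Put $\phi_r(t)=(1-|t|/r)_+$ and $\ell_k=(N/3)^{\alpha_k}$, and define

$$w_x(y)=\prod_k\phi_{\ell_k}(x_k-y_k),\qquad p_N(\alpha)=\sum_{x,y}\omega(x)K(x,y)w_x(y).$$

The $k$-th factor of $w_x(y)$ is a continuous non-decreasing function of $\alpha_k$ with values in $[0,1]$. So $\alpha\mapsto w_x(y)$ is the distribution function of a sub-probability measure, and $p_N$ is that of a signed measure of norm at most $L$.

Since $w_x(x)=1$, Gaussian integration by parts gives

$$p_N(\alpha)-1=\sigma^{-2}\sum_x\omega(x)\,\mathbb E\Big[(T(S_n)-S_n)(x)\,\langle\epsilon,\mathsf S^{-1}w_x\rangle\Big].$$

If $\omega(x)>0$, then $x_k\ge\ell_k$, so $w_x$ vanishes on the coordinate hyperplanes. Thus $\mathsf S^{-1}w_x$ has at most $Cv(\ell)$ non-zero entries, each of size at most $1/v(\ell)$. The Cauchy–Schwarz inequality and (2.2) now give (2.3).

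For (2.4), let $W_r(x,y)=\omega_1(x)\phi_r(x-y)$ for $x,y\in[N]$. Put $B_r=s^{\top}W_r\nabla^{\top}$ and $B=\bigotimes_kB_{\ell_k}$. The expected Jacobian of $Z\mapsto\hat f_T$ is $\mathsf S^{-1}K\mathsf S$. Integrating by parts again,

$$p_N(\alpha)=\langle \mathsf S^{-1}K\mathsf S,B\rangle=\sigma^{-2}\,\mathbb E\langle\hat f_T-f,B\epsilon\rangle .$$

Abel summation yields

$$\begin{aligned}B_r(i,j)&=\sum_{x\ge i}\omega_1(x)\{\phi_r(x-j)-\phi_r(x+1-j)\}\\&=\omega_1(i)\phi_r(i-j)+\sum_{x>i}\{\omega_1(x)-\omega_1(x-1)\}\phi_r(x-j).\end{aligned}$$

The last sum has at most two non-zero terms. So every row of $B_r$ has Euclidean norm at most $C\sqrt r/N$, and every row of $B$ has norm at most $C\sqrt{v(\ell)}/n$. Outside a negligible event, $\|B\epsilon\|_\infty\le\sqrt{v(\ell)}\,(\log N)/n$. Hölder's inequality gives (2.4). □

We can now prove the main result.

**Theorem 2.6.** *Consider model (2.1) with $d\ge2$.*

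*(i) Let $L\ge1$ and $f\in\mathcal F$. Every sequence of $L$-stable maps $T_N$, even one chosen with knowledge of $f$ and $\sigma$, satisfies*
$$\mathcal R_1(T_N)\ge N^{-\beta_d(L)/2-o(1)}.$$

*(ii) Let $L>1$ and $\eta>0$. There is a sequence of $L$-stable maps $T_N$ such that, for every $f\in\mathcal F$ and $\sigma>0$,*
$$\mathcal R_2(T_N)=O\big(N^{-\beta_d(L)/2+\eta}\big).$$

*Proof.* (i) Suppose that $\mathcal R_1(T_N)\le N^{-\beta/2}$ along a subsequence, for some $\beta>\beta_d(L)$. By Propositions 2.4 and 2.5, $p_N(\alpha)\to0$ if $|\alpha|<\beta$, and $p_N(\alpha)\to1$ if $|\alpha|>\theta$.

Along a further subsequence, the positive and negative parts of $\mu_N$ converge weakly to measures $\mu^+$ and $\mu^-$. Then $\mu=\mu^+-\mu^-$ has norm at most $L$. We have $p_N(\alpha)\to\mu([0,\alpha])$ whenever each $\alpha_k$ either equals $1$ or is not an atom of the $k$-th marginal of $\mu^++\mu^-$.

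Every $\alpha$ is a decreasing limit of such points $\alpha'$. If $|\alpha|<\beta$, we may take $|\alpha'|<\beta$. If $|\alpha|\ge\theta$, we may take $|\alpha'|>\theta$, because $\theta<d$. By right continuity, $\mu$ is $\beta$-admissible, which is a contradiction.

(ii) Fix a $\beta$-admissible $\mu$ with $\|\mu\|\le L$, and fix $\gamma\in(0,1)$. Let $P_\ell$ denote averaging over the blocks of the regular partition of $[N]^d$ with side lengths $\ell_1,\dots,\ell_d$ (see Section A.1). For $a\in[0,1]^d$, let $\ell_k(a)$ be the least power of two that is at least $N^{(1-\gamma)a_k}$. Define

$$M=\int P_{\ell(a)}\,d\mu(a),$$

$$T_N(S)=\operatorname{median}\big\{\mathsf SM\mathsf S^{-1}S,\ S-(L-1)\rho(S),\ S+(L-1)\rho(S)\big\},$$

where the median is taken entrywise. The first argument is $L$-Lipschitz by Lemma A.1(a), and so are the other two, since $\rho$ is $1$-Lipschitz. Hence the median is $L$-Lipschitz. It equals $S$ when $\rho(S)=0$, so $T_N$ is $L$-stable.

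By Lemma A.1(b), $M=\sum_\ell m(\ell)Q_\ell$ for certain orthogonal projections $Q_\ell$, where

$$m(\ell)=\mu([0,\alpha]),\qquad \alpha_k=\min\Big\{1,\frac{\log_N\ell_k}{1-\gamma}\Big\}.$$

The sum has $O(\log^dN)$ terms, and $|m(\ell)|\le L$. Admissibility has two consequences.

- If $m(\ell)\ne0$, then $|\alpha|\ge\beta$, so $v(\ell)\ge N^{(1-\gamma)\beta}$.
- If $m(\ell)\ne1$, then $|\alpha|<\theta\le2$, so at most one $\alpha_k$ equals $1$. Hence $v(\ell)\le N^{1+(1-\gamma)(\theta-1)}\le N^{\theta-\gamma/3}$.

Note that $3\theta\le2d$. By the second consequence and Lemma A.1(c), outside a negligible event,

$$\|\mathsf S(Z-MZ)\|_\infty\le(\log N)^C\big(N^{\theta/2-\gamma/6}+N^{2\theta-d-2\gamma/3}\big)=o(N^{\theta/2}).$$

Since $L>1$, Proposition 2.4 shows that $\hat f_{T_N}=MZ$ outside a negligible event. Finally, Lemma A.1(b) and (c) give

$$\begin{aligned}n^{-1}\mathbb E\|MZ-f\|_2^2&\le C\sum_{m(\ell)\ne0}\frac1{v(\ell)}+C\sum_{m(\ell)\neq1}\frac{v(\ell)^2}{n^2}\\&\le C(\log N)^d\big(N^{-(1-\gamma)\beta}+N^{-\theta}\big).\end{aligned}$$

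As $\beta\le\theta$, it remains to take $\beta$ close to $\beta_d(L)$ and $\gamma$ small. □

## 3 Applications: Explicit Rates and Limits of the Minorant Construction

We first evaluate the exponent.

**Theorem 3.1.** *Let $L\ge1$.*

*(a) With $J=\lfloor(L+1)/2\rfloor$, we have $\beta_2(L)=\frac43-\frac2{3J}$.*

*(b) Let $d\ge3$ and $L_d=\binom d{\lfloor d/2\rfloor}-1$. Then $\beta_d(L)=0$ for $L<L_d$, and $\beta_d(L)\ge1/(d-1)$ for $L\ge L_d$.*

*(c) For each $d\ge2$, we have $\theta-\beta_d(L)\asymp L^{-1/(d-1)}$ as $L\to\infty$.*

*Proof.* (a) Put $\beta^*=\frac43-\frac2{3J}$ and $t_j=\frac13+\frac{2j}{3J}$ for $0\le j\le J$. Let $I_0=[0,t_0]$ and $I_j=(t_{j-1},t_j]$.

If $\mu$ is $\beta$-admissible with $\beta>\beta^*$, its distribution function at $(t_i,t_j)$ is $\mathbf 1(i+j\ge J)$. So the cell $I_i\times I_j$ has mass $1$ when $i+j=J$ and mass $-1$ when $i+j=J+1$. There are $2J+1$ such cells, and hence $\|\mu\|\ge2J+1>L$.

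Conversely, the measure

$$\mu=\sum_{j=0}^{J-1}\delta_{(t_j,\,t_{J-1-j})}-\sum_{j=1}^{J-1}\delta_{(t_j,\,t_{J-j})}$$

has norm $2J-1\le L$. Its distribution function is the indicator of the union of the upper quadrants with corners $(t_j,t_{J-1-j})$. Each corner has coordinate sum $\beta^*$. If $|\alpha|\ge4/3$, then $t_j\le\alpha_1\le t_{j+1}$ for some $j\le J-1$, and $\alpha_2\ge\frac43-t_{j+1}=t_{J-1-j}$. So $\mu$ is $\beta^*$-admissible.

(b) Let $\mu$ be $\beta$-admissible with $\beta>0$. Averaging over permutations of the coordinates preserves admissibility and does not increase the norm, so we may take $\mu$ symmetric.

For $A\subseteq[d]$, let $\nu(A)$ be the mass of the set of points whose non-zero coordinates are exactly those in $A$. Put

$$p(A)=\sum_{A'\subseteq A}\nu(A')=\mu([0,\mathbf 1_A]).$$

Then $p(\emptyset)=0$, $p(A)=1$ for $|A|\ge2$, and $p(\{k\})=1-t$ for some real $t$. Möbius inversion gives

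$$\nu(\emptyset)=0,\qquad \nu(A)=(-1)^{|A|}(t|A|-1)\quad\text{for }A\ne\emptyset. \tag{3.1}$$

Let $e_j=\operatorname{sgn}(d+1-2j)$. Then

$$1+\|\mu\|\ge\sum_{j=0}^d\binom dj|1-jt|\ge\sum_{j=0}^de_j\binom dj(1-jt)=\binom d{\lfloor d/2\rfloor}.$$

For the last equality, pairing $j$ with $d+1-j$ shows that $\sum_je_jj\binom dj=0$. Pairing $j$ with $d-j$ shows that $\sum_je_j\binom dj=\binom d{\lfloor d/2\rfloor}$. Hence $\|\mu\|\ge L_d$.

The second inequality in the display is an equality for $t=2/(d+1)$. With this $t$, place the mass (3.1) at the point $\mathbf 1_A/(d-1)$ for each $A$. The resulting measure has norm $L_d$, and its distribution function at $\alpha$ is $p(\{k:\alpha_k\ge1/(d-1)\})$. This set of indices is empty if $|\alpha|<1/(d-1)$, and it has at least two elements if $|\alpha|\ge2$. So the measure is $1/(d-1)$-admissible.

(c) Let $m$ be a large multiple of $3$, so that $\theta m$ is an integer. If $\mu$ is $\beta$-admissible with $\beta>\theta-1/m$, then every cell $\prod_k((j_k-1)/m,\,j_k/m]$ with $j\in[m]^d$ and $|j|=\theta m$ has mass $1$. Hence $\|\mu\|\ge cm^{d-1}$.

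Conversely, $\mathbf 1(\sum_k\lfloor m\alpha_k\rfloor\ge\theta m-d)$ is the distribution function of a $(\theta-d/m)$-admissible measure. Its atoms have size at most $2^d$ and lie at points $j/m$ with $\theta m-d\le|j|\le\theta m$. Its norm is therefore at most $Cm^{d-1}$. □

The usual rate $n^{-1/(d+2)}$ corresponds to $\beta=2d/(d+2)$, which is less than $\theta$. So a finite $L$ reaches this exponent in every dimension, and for $d=2$ the least such $L$ is $3$.

By Lemma 2.2, the slope of the $d$-GCM is subject to the lower bound with $L=1$. Its mean absolute error is at least $n^{-1/6-o(1)}$ when $d=2$, and at least $n^{-o(1)}$ when $d\ge3$. Enlarging the class of minorants as in Lemma 2.2 does not help. From dimension four on, we can say exactly what these estimators do.

**Proposition 3.2.** *Let $d\ge4$, $f\in\mathcal F$ and $0<\delta<1$. Outside a negligible event, every $1$-stable $T$ satisfies $\hat f_T(i)=Z_i$ at all lattice points $i\in[\delta N,N]^d$.*

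*Proof.* It suffices to show that $T(S_n)(x)=S_n(x)$ at all lattice points $x\in[\delta N/2,N]^d$. Put $\varphi(t)=te^{1-t}$ and $\Phi(y)=\prod_k\varphi(y_k/x_k)$. Then $\Phi\ge0$, $\Phi(x)=1$, and

$$1-\Phi(y)\ge c\|y-x\|_\infty^2/N^2 .$$

Since $\Phi$ vanishes on the coordinate hyperplanes, adjacent entries of $\mathsf S^{-1}\Phi$ differ by $O(N^{-d-1})$. The increments of $f$ are at least $c/N$. So $G_\pm=\mathsf Sf\pm\kappa n\Phi$ belong to $\mathcal C$ for a small $\kappa>0$ not depending on $x$ or $N$.

Let $X=\mathsf S\epsilon$. Outside a negligible event, $\|X\|_\infty\le\kappa n/2$ and, for all such $x$ and all $y$,

$$|X(x)-X(y)|\le N^{(d-1)/2}\|x-y\|_\infty^{1/2}\log N\le\kappa n(1-\Phi(y)).$$

The last step uses $d-2>(d-1)/2$. It follows that $|\kappa n\Phi(y)\mp X(y)|\le\kappa n\mp X(x)$ for all $y$, that is,

$$\|G_\pm-S_n\|_\infty=\pm(G_\pm-S_n)(x).$$

Now (2.2) with $G_+$ gives $T(S_n)(x)\ge S_n(x)$, and with $G_-$ it gives the reverse inequality. □

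The estimators in Theorem 2.6(ii) need not be isotonic. This cannot be repaired at any fixed $L$, regardless of accuracy.

**Theorem 3.3.** *For each $d\ge2$ there is $c_d>0$ such that, for all large $N$, every $L$-stable map with values in $\mathcal C$ satisfies*

$$L\ge c_d\Big(\frac{\log N}{\log\log N}\Big)^{d-1}.$$

The proof is given in Section A.3.

**Remark 3.4.** It follows that for $d\ge2$ there is no Lipschitz retraction of $C([0,1]^d)$ onto the functions $x\mapsto\int_{[0,x]}g$ with $g$ isotonic and integrable. Indeed, given such a retraction, extend an array multilinearly with value zero on the coordinate hyperplanes, apply the retraction, and restrict to the lattice. Cell averages of an isotonic function form an isotonic array. So this gives stable maps with values in $\mathcal C$ and with $L$ independent of $N$. For $d=1$, in contrast, the lattice GCM is $1$-stable and has values in $\mathcal C$.

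## 4 Concluding Remarks

With one covariate, the GCM is at once stable, shape-enforcing and statistically efficient. With several covariates, a bounded stability constant rules out enforcing the shape, and its size determines the attainable rate.

Several points remain open. For $d=2$ and $L=1$ we have only the lower bound, and we do not know whether the $d$-GCM attains $n^{-1/6}$. For $d\ge3$ we have no closed form for $\beta_d(L)$ when $L\ge L_d$. We have no upper bound to match Theorem 3.3, so it is unknown whether some isotonization is stable up to a power of $\log N$. Finally, the rates have been proved only for Gaussian errors on a cubic lattice.

## A Appendix: Technical Details

Throughout the Appendix, $H=\log N$. Let $\mathcal D$ be the set of powers of two in $[1,N]$, and let $r^*$ be its largest element.

### A.1 Properties of Block Averages

For an integer $r\ge1$, let $P_r$ average a vector in $\mathbb R^N$ over consecutive blocks of length $r$, the last block possibly being shorter. For $r\in\mathcal D$, put $Q_r=P_r-P_{2r}$ if $r<r^*$, and $Q_{r^*}=P_{r^*}$. For $\ell\in\mathcal D^d$, put $P_\ell=\bigotimes_kP_{\ell_k}$ and $Q_\ell=\bigotimes_kQ_{\ell_k}$.

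**Lemma A.1.** *(a) The map $\mathsf SP_\ell\mathsf S^{-1}$ is a contraction for $\|\cdot\|_\infty$.*

*(b) The $Q_\ell$ are mutually orthogonal projections whose sum is the identity. Moreover, $\operatorname{rank}Q_\ell\le2^dn/v(\ell)$ and $P_{\ell'}Q_\ell=\mathbf 1(\ell'\le\ell)Q_\ell$.*

*(c) For $f\in\mathcal F$ and every $x$,*

$$\operatorname{Var}\big(\mathsf SQ_\ell\epsilon(x)\big)\le Cv(\ell),\qquad\|Q_\ell f\|_\infty\le \frac{Cv(\ell)}n,\qquad\|\mathsf SQ_\ell f\|_\infty\le \frac{Cv(\ell)^2}n.$$

*Proof.* The operator $sP_r\nabla$ is linear interpolation between the knots $0,r,2r,\dots,N$, which gives (a). The dyadic partitions are nested and $P_r$ has rank at most $2N/r$, which gives (b).

For (c), note that $Q_r\mathbf 1_{[1,x]}$ is bounded by $1$ and has at most $2r$ non-zero entries. Since $\mathsf SQ_\ell z(x)=\langle Q_\ell\mathbf 1_{[1,x]},Q_\ell z\rangle$, this proves the first bound and reduces the third to the second.

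For $r<r^*$, each row of $Q_r$ has sum zero, $\ell^1$ norm at most $2$, and support in an interval of length $2r$. Applied to a function of one variable, it therefore integrates the derivative against a kernel of $L^1$ norm at most $4r/N$. For $r=r^*$, each row is a probability vector and $1\le 2r/N$. Applying this in each coordinate gives the second bound, because the mixed derivatives of $f$ are bounded. □

### A.2 Proof of Proposition 2.4

*Upper bound.* Let $\Gamma_r$ be the square of the cyclic moving average of length $r$ on $\mathbb R^N$, so that $\Gamma_1$ is the identity. Put $D_r=\Gamma_r-\Gamma_{2r}$ for $r<r^*$, $D_{r^*}=\Gamma_{r^*}$, and $D_\ell=\bigotimes_kD_{\ell_k}$. The $D_\ell$, $\ell\in\mathcal D^d$, sum to the identity.

By Young's convolution inequality, the rows of $D_r$ have Euclidean norm at most $2r^{-1/2}$, and differences of adjacent rows have norm at most $4r^{-3/2}$. Also, $D_r^\top\mathbf 1_{[1,x]}$ is bounded by $1$ and has at most $Cr$ non-zero entries.

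Put $V=N^\theta H^{2d+4}$ and

$$g=f+\sum_{v(\ell)\ge V}D_\ell\epsilon .$$

An increment of $D_\ell\epsilon$ in direction $k$ has standard deviation at most $C/(\ell_k\sqrt{v(\ell)})$. If $v(\ell)\ge V$, then $\ell_k\sqrt{v(\ell)}\ge NH^{d+2}$. This is immediate for $d\ge3$, and for $d=2$ it follows from $\ell_k\ge V/N\ge N^{1/3}$.

Hence the increments of $g-f$ have standard deviation at most $C/(NH^2)$, while those of $f$ are at least $c/N$. Outside a negligible event, $g$ is therefore isotonic, and $\rho(S_n)\le\|\mathsf S(Z-g)\|_\infty$.

Each entry of $\mathsf S(Z-g)=\sum_{v(\ell)<V}\mathsf SD_\ell\epsilon$ is centred Gaussian with standard deviation at most $CH^d\sqrt V$. The Gaussian maximal inequality gives $\mathbb E\rho(S_n)^2\le CH^{2d+1}V$.

*Lower bound.* If $d=2$, use boxes of shape $r\times N$ with $r=\lceil N^{1/3}\rceil$. If $d\ge3$, use boxes of shape $r\times N\times N\times1\times\dots\times1$ with $r=1$. There are at least $cN^{2/3}$ disjoint pairs $(A,A')$ of such boxes in which $A'$ is $A$ shifted by $r$ in the first coordinate. For each pair, put

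$$Y=\sum_{i\in A}Z_i-\sum_{i\in A'}Z_i .$$

Every isotonic $g$ satisfies $\sum_Ag\le\sum_{A'}g$, and the sum of $Z-g$ over a box is at most $2^d\|\mathsf S(Z-g)\|_\infty$ in absolute value. Thus $Y\le2^{d+1}\rho(S_n)$.

The variables $Y$ are independent and Gaussian. Their means are at least $-C|A|r/N\ge-CN^{\theta/2}$, and their variances are at least $\sigma^2N^\theta$. So each exceeds $N^{\theta/2}$ with probability at least $c$, and the probability that none does is at most $\exp(-cN^{2/3})$. □

### A.3 Proof of Theorem 3.3

We apply $T$ to a random diagram with components at many scales. We show that $T$ must keep the coarse components and remove the fine ones, and then count the transitions.

We may assume $L\le H^d$. Put

$$\lambda=H^{2d+3},\qquad\Lambda=H^{4d+4},\qquad R=\lceil H^{8d+10}\rceil,\qquad q=R^{d+2},$$

$$m=\Big\lfloor\frac H{4\log q}\Big\rfloor,\qquad a=q^{1-2m}.$$

Then $m\asymp H/\log H$, $q^{2m}\le\sqrt N$ and $a\ge N^{-1/2}$. For $j\in[m]^d$, let $\ell=\ell(j)=(q^{j_1},q^{2j_2},\dots,q^{2j_d})$, so that $\ell_1v(\ell)=q^{2|j|}$.

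Let $\zeta_j$, $j\in[m]^d$, be independent smooth centred Gaussian fields on $\mathbb R^d$ with covariances

$$w_j(x,y)=\prod_k\exp\{-(x_k-y_k)^2/\ell_k^2\}.$$

After rescaling coordinate $k$ by $\ell_k$, these fields have a common stationary law. The supremum of any fixed derivative over a unit cube then has a Gaussian tail. By a union bound, outside a negligible event,

$$|\partial^\nu\zeta_j|\le H\prod_k\ell_k^{-\nu_k}\quad\text{on }[0,N]^d,\ \text{ for all } j\text{ and all }|\nu|\le d+1. \tag{A.1}$$

All pathwise bounds below refer to the event (A.1).

Fix a smooth $\chi_0:[0,1]\to[0,1]$ that vanishes only at $0$ and equals $1$ on $[1/3,1]$. Put $\chi(x)=\prod_k\chi_0(x_k/N)$. Let $h_i=ai_1+N(i_2+\dots+i_d)$, and define

$$S=\mathsf Sh+\chi\sum_j\lambda_j\zeta_j,\qquad U=T(S)-\mathsf Sh,$$

where $\lambda_j=\lambda$ if $|j|\ge m$, and $\lambda_j=1$ otherwise.

*Step 1: $S$ is close to $\mathcal C$.* The function $\chi\zeta_j$ vanishes on the coordinate hyperplanes. So an increment of $\mathsf S^{-1}(\chi\zeta_j)$ in direction $k$ is an average of $\partial_k\partial_1\cdots\partial_d(\chi\zeta_j)$. By (A.1), its size is at most $CHq^{-2|j|}$ for $k=1$, and at most $CH$ for the other $k$.

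Since $C\lambda H^{d+1}q^{-2m}<a$ and $C\lambda H^{d+1}<N$, the diagram $\mathsf Sh+\lambda\chi\sum_{|j|\ge m}\zeta_j$ belongs to $\mathcal C$. Thus $\rho(S)\le H^{d+1}$, and (2.2) gives

$$\|T(S)-S\|_\infty\le2H^{2d+1},\qquad\|U\|_\infty\le L\lambda H^{d+1}\le\Lambda. \tag{A.2}$$

*Step 2: coarse components are kept.* Gaussian kernels are strictly positive definite, so $S$ has a density and $K=\mathbb E\,DT(S)$ is well defined. With $\omega$ as in Proposition 2.5, put

$$p(j)=\sum_{x,y}\omega(x)K(x,y)\chi(y)w_j(x,y).$$

Gaussian integration by parts gives

$$\lambda_jp(j)=\mathbb E\langle U,\omega\zeta_j\rangle .$$

If $|j|\ge m$, then $\mathbb E\langle S-\mathsf Sh,\omega\zeta_j\rangle=\lambda$. By (A.2), $|p(j)-1|\le CH^{2d+2}/\lambda=C/H$.

*Step 3: fine components are removed.* Let $|j|<m$ and $r_k=R\ell_k$, so that $r_k=o(N)$. Let $I_k$ be the interpolation operator $sP_{r_k}\nabla$ acting in coordinate $k$. Put $U_0=U$ and $U_k=(1-I_k)U_{k-1}$. Then

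$$U=\sum_{k=1}^dI_kU_{k-1}+U_d,\qquad\|U_k\|_\infty\le2^d\Lambda .$$

The array $I_k^\top(\omega\zeta_j)$ is supported on at most $2n/r_k$ points. Each entry combines at most $2r_k$ values of $\zeta_j$ on a line in direction $k$, with coefficients $O(1/n)$. Its variance is therefore at most $Cr_k\ell_k/n^2$. Hence $\mathbb E\|I_k^\top(\omega\zeta_j)\|_1\le CR^{-1/2}$, and

$$|\mathbb E\langle I_kU_{k-1},\omega\zeta_j\rangle|\le C\Lambda R^{-1/2}\le C/H .$$

To bound $U_d$ we use the hypothesis $T(S)\in\mathcal C$. Let $u=\mathsf S^{-1}U$, and let $\Delta$ denote the forward difference in the first coordinate. Since $u+h$ is isotonic, $\Delta u\ge-a$, and so $|\Delta u|\le\Delta u+2a$.

Fix a smooth $\psi:[0,1]^d\to[0,1]$ with compact support in the open cube and equal to $1$ on $[1/4,3/4]^d$. Summing by parts $d+1$ times gives $|\sum_i\psi(i/N)\Delta u_i|\le C\Lambda/N$. Consequently,

$$\sum_{i\in[N/4,3N/4]^d}|\Delta u_i|\le2an+C\Lambda/N\le3an. \tag{A.3}$$

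Let $A(x)$ be the block with sides $r_1,\dots,r_d$ that contains $x$. Since $1-P_{r_1}$ is an orthogonal projection,

$$U_d(x)=\Big\langle\bigotimes_k(1-P_{r_k})\mathbf 1_{[1,x_k]},\ (1-P_{r_1})u\Big\rangle,$$

where $P_{r_1}$ acts on the first coordinate of $u$. The first argument is bounded by $1$ and supported in $A(x)$. It follows that, whenever $\omega(x)>0$,

$$|U_d(x)|\le r_1\sum_{i\in A(x)}|\Delta u_i| .$$

These blocks lie in $[N/4,3N/4]^d$. By (A.3),

$$\sum_x\omega(x)|U_d(x)|\le Ca\,r_1\prod_kr_k=CaR^{d+1}q^{2|j|}\le \frac{CR^{d+1}}q=\frac CR.$$

So $|\langle U_d,\omega\zeta_j\rangle|\le CH/R$. Altogether, $|p(j)|\le C/H$ for $|j|<m$.

*Step 4: counting.* We have shown that $p(j)=\mathbf 1(|j|\ge m)+O(1/H)$, uniformly in $j$. Consider the mixed backward differences in $(j_1,\dots,j_d)$ at the points $j\in\{2,\dots,m\}^d$.

For fixed $x$ and $y$, the mixed differences of $w_j(x,y)$ are non-negative and sum to at most $1$. The rows of $K$ have $\ell^1$ norm at most $L$. So the absolute values of the mixed differences of $p$ sum to at most $L$.

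On the other hand, the mixed difference of $p$ equals $1+O(1/H)$ at each of the $\binom{m-d-1}{d-1}$ points of this set with $|j|=m$. Hence $L\ge cm^{d-1}$, and the theorem follows because $m\asymp\log N/\log\log N$. □
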